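# Globally Convergent Likelihood Ascent for Predictive Linear-Gaussian Models of Sufficient Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood estimation of the controlled predictive linear-Gaussian model (cPLG) of Rudary and Singh (2006). We assume that observations and actions form a stationary Gaussian process with nonsingular spectrum, generated by a linear system with no more states than the order of the model. This covers every stable $n$-dimensional linear dynamical system (LDS) with nonsingular observation noise and white-noise actions, fitted at order $n$. We show that every stationary point of the limiting likelihood is a global maximum. For white inputs, this settles the question of false optima in equal-order ARMAX models. We then give an explicit ascent algorithm that approaches the global maximum from every initialization and visits only valid models. With a norm penalty that vanishes at the truth, it learns from a single trajectory. Its iteration and sample bounds are polynomial in the dimensions, the inverse accuracy, and the conditioning of the spectrum and the noise polynomial. The results extend to $p$-dimensional observations, using $p$ times as many states. Finally, we show that expectation maximization on an LDS can be trapped under the same assumptions, however many latent states it uses.

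## 1. Introduction

Linear dynamical systems (LDSs) are usually fitted by climbing their likelihood, often with expectation maximization (EM; Ghahramani & Hinton, 1996). The likelihood is not concave, and the climb may end at a poor model. This difficulty motivated the predictive linear-Gaussian model (Rudary et al., 2005) and its controlled version, the cPLG (Rudary & Singh, 2006), whose state consists of predictions about future observations. Rudary and Singh suggested that this representation should be easier to learn. Their estimator, however, needs many trajectories and can return invalid models. They left maximum likelihood and vector-valued observations as future work.

In steady state, a cPLG is an ARMAX model whose polynomials have a common degree bound. Åström and Söderström (1974) proved that without actions, the limiting likelihood of a scalar model has no false stationary points. Related results hold for vector moving averages (Stoica & Söderström, 1982) and for output-error models with white inputs (Söderström, 1975). Ljung (1999, Section 10.5) records the ARMAX case as open, and Goodwin et al. (2003) and Zou and Heath (2009) give sufficient conditions for avoiding false optima. In the related problems of $H_2$ approximation and LQG control, stationary points with minimal realizations of full order are optimal (Baratchart & Olivi, 1998; Tang et al., 2023).

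Such results do not show that an ascent method succeeds, since it may drift to the boundary of the set of stable predictors. Convergence guarantees have needed more. Hardt et al. (2018) treat systems without process noise, and either restrict the phase of the characteristic polynomial or enlarge the model. Umenberger et al. (2022) use a regularizer that depends on correlations with the hidden state. Simpson and Diehl (2026) study local solutions when only the Kalman gain is unknown. Moment methods (Bakshi et al., 2023) and long autoregressions (Ghai et al., 2020) have polynomial guarantees, but they do not maximize the likelihood of a model of the given order.

In this work, we show that likelihood ascent does succeed for cPLGs, provided that the data are stationary with nonsingular spectrum and the model has sufficient order. The proof rests on one identity, which to our knowledge is new. It says that once the linear trends are fitted by least squares, the natural gradient of the likelihood always points toward the true noise model. This excludes false maxima, saddle points and escape to the boundary together, and it yields convergence rates. We also give two counterexamples. One shows that the order condition cannot be dropped. The other shows that the conclusion fails for EM on latent-state models.

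## 2. The cPLG and Its Likelihood

Let $y_t\in\mathbb R^p$ be the observation and $u_t\in\mathbb R^l$ the action at time $t$. We stack them as $w_t\in\mathbb R^d$, where $d=p+l$. For $p=1$, a $k$-dimensional cPLG obeys

$$y_{t+k+1}=g'Z_t+\sum_{i=0}^{k-1}\Gamma_i'u_{t+i+1}+\eta_{t+k+1},\tag{1}$$

where $Z_t=(y_{t+1},\dots,y_{t+k})'$. Given the history through time $t$, the noise $\eta_{t+k+1}$ has mean zero, variance $\sigma^2$, and covariance $C$ with $Z_t$. Some values of $(C,\sigma^2)$ describe no process at all. We avoid them by writing the noise as a moving average.

**Notation** We write $z$ both for the delay operator and for a point of the unit circle. All our functions on the circle have real Fourier coefficients. The average of $f$ over the circle is $\langle f\rangle$, and $f^*$ is its conjugate transpose. For scalar functions, $(f,v)=\operatorname{Re}\langle f\bar v\rangle$ and $\|f\|^2=(f,f)$. Maxima and minima of functions are taken over the circle. For $k\ge1$, let $\mathcal S_k$ be the set of real polynomials $c$ of degree at most $k$ with $c(0)=1$ and no zero in the closed unit disk.

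**The Model** A model of order $k$ is a triple $\theta=(a,c,S)$, and it asserts that

$$a(z)w_t=c(z)\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. }\mathcal N(0,S).\tag{2}$$

Here $a$ is a $p\times d$ matrix polynomial of degree at most $k$ with $a(0)=(I\ \ 0)$, $c\in\mathcal S_k$, and $S\succ0$.

For $p=1$, every such triple gives a valid $k$-dimensional cPLG. The coefficients of $a$ hold $g$ and the $\Gamma_i$, and $(c,S)$ replaces $(C,\sigma^2)$ by a smooth change of coordinates (Appendix A.1). For $p>1$, we take (2) as the vector-valued cPLG. Its state predicts the next $k$ observations and has dimension $pk$. Keeping $c$ scalar is the final moving average form of Dufour and Pelletier (2022).

**The Likelihood** Let $w$ be stationary with mean zero and spectral density $\Phi(z)=\sum_j \mathrm E[w_tw_{t-j}']z^j$. The model's prediction error is $(a/c)w_t$. Up to a constant, its negative log-likelihood per timestep tends to

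$$\mathcal L(\theta)=\tfrac12\log\det S+\tfrac12\operatorname{tr}\Big(S^{-1}\big\langle a\Phi a^*/|c|^2\big\rangle\Big).\tag{3}$$

**Definition 1.** *A stationary process $w$ has order at most $k$ if $A_\circ(z)w_t=c_\circ(z)e_t$. Here $c_\circ\in\mathcal S_k$, the $e_t$ are i.i.d. $\mathcal N(0,\Omega)$ with $\Omega\succ0$, and $A_\circ$ is a $d\times d$ polynomial of degree at most $k$ that is invertible on the closed unit disk and has $A_\circ(0)=I$.*

The stationary output of a stable linear-Gaussian system with at most $k$ states has order at most $k$ whenever $\Phi\succ0$ on the circle (Appendix A.1). Subject to these stability and nonsingularity conditions, an $n$-dimensional LDS therefore produces a process of order at most

- $n$, if the actions are Gaussian white noise;
- $n$, if they are a linear function of the steady-state Kalman estimate plus white noise, as for the optimal quadratic-cost controller with exploration;
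- $n+r$, if they come from a linear-Gaussian policy with $r$ internal states.

In the last two cases the LDS itself may be unstable, as long as the closed loop is stable.

Let $a_\circ$ be the first $p$ rows of $A_\circ$, let $S_\circ$ be the leading $p\times p$ block of $\Omega$, and let $\theta_\circ=(a_\circ,c_\circ,S_\circ)$. Since $e_t$ is the innovation of $w_t$, this model gives the true distribution of $y_t$ given the past. The gap $\mathcal L(\theta)-\mathcal L(\theta_\circ)$ is the expected Kullback–Leibler divergence from that distribution to the model's. Our first result is the following.

**Theorem 1.** *If $w$ has order at most $k$, then every stationary point of $\mathcal L$ among models of order $k$ is globally optimal: it has $a/c=a_\circ/c_\circ$ and $S=S_\circ$.*

No controllability, observability or minimality is assumed. The proof is in Appendix A.2, and it uses the identity of the next section.

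## 3. The Direction of the Likelihood Gradient

**Eliminating the Linear Trends** For fixed $c$, minimizing (3) is a regression of $y_t/c$ on $w_{t-1}/c,\dots,w_{t-k}/c$. Let $a_c$ be the least-squares solution, and put

$$E=\frac{a_c}{c},\qquad S_c=\langle E\Phi E^*\rangle,\qquad \ell(c)=\frac1p\log\det S_c,\qquad \varphi_c=\frac1p\operatorname{tr}\big(S_c^{-1}E\Phi E^*\big).$$

Then $\mathcal L(a_c,c,S_c)=\frac p2(\ell(c)+1)$. We write $\ell_\circ=\frac1p\log\det S_\circ$ for the minimum of $\ell$. The function $\varphi_c$ is the normalized spectrum of the residuals. It is nonnegative and has average one.

We describe a change $\delta c$ by its relative size $v=\delta c/c$, which lies in the $k$-dimensional space

$$\mathcal T_c=\operatorname{span}\{z/c,\dots,z^k/c\}.$$

Differentiating (3) shows that the derivative of $\ell$ in this direction is $-2(\varphi_c,v)$. In the norm $\|\delta c/c\|$, the direction of steepest descent is therefore the projection of $\varphi_c$ on $\mathcal T_c$. This norm is the Fisher metric of a pure moving average, so the direction is a natural gradient (Amari, 1998). Computing it requires no knowledge of $\theta_\circ$.

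**Distance to the Truth** We measure the error in $c$ by

$$\rho=|c_\circ/c|^2,\qquad D(c)=\langle\rho\rangle=1+\|c_\circ/c-1\|^2.$$

Let $\rho_+$ be the part of the Fourier series of $\rho$ with positive powers, so that $\rho=D+\rho_++\bar\rho_+$. The derivative of $D$ in the direction $v$ is $-2(\rho_+,v)$.

**Lemma 2.** *Suppose that $w$ has order at most $k$. For every $c\in\mathcal S_k$, we have $\rho_+\in\mathcal T_c$, $\ell(c)-\ell_\circ\le\log D(c)$, and*

$$(\rho_+,\varphi_c)\ \ge\ \frac{\min\rho}{1+\log D(c)}\,\big(\ell(c)-\ell_\circ\big).\tag{4}$$

*Proof.* The function $c\rho=c_\circ\bar c_\circ/\bar c$ has no power of $z$ above $k$. Hence the same holds for $c\rho_+=c\rho-cD-c\bar\rho_+$. Since $c\rho_+$ has only positive powers, $\rho_+\in\mathcal T_c$.

Write $a=a_c$. The normal equations of the regression say that the coefficients of $z,\dots,z^k$ in $a\Phi/|c|^2$ vanish. Thus

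$$a\Phi/|c|^2=U+V,$$

where $U$ has only powers $\ge k+1$ and $V$ has only powers $\le0$. It follows that $E\Phi E^*=aU^*+aV^*$. The first term has only negative powers and the second has none. Because $E\Phi E^*$ is Hermitian with average $S_c$,

$$E\Phi E^*-S_c=aU^*+Ua^*.$$

By Definition 1, the positive definite function

$$W=|c_\circ|^2\Phi^{-1}=A_\circ^*\Omega^{-1}A_\circ$$

has only powers between $-k$ and $k$. So $VWU^*$ has only negative powers, and it averages to zero. Since $(U+V)W=\rho a$, we get $\langle\rho\,aU^*\rangle=\langle UWU^*\rangle$. This gives the identity

$$\big\langle\rho\,(E\Phi E^*-S_c)\big\rangle=2\langle UWU^*\rangle.\tag{5}$$

Next we bound the right side from below. Let $\Delta=E-a_\circ/c_\circ$, which has only positive powers. The true innovation is uncorrelated with the past, so

$$S_c-S_\circ=\langle\Delta\Phi\Delta^*\rangle=\langle\Delta\Phi E^*\rangle=\langle c\Delta(U+V)^*\rangle=\langle c\Delta U^*\rangle.\tag{6}$$

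Expanding $\langle(\Delta\Phi-\bar cU)\Phi^{-1}(\Delta\Phi-\bar cU)^*\rangle\succeq0$ and using (6) gives $S_c-S_\circ\preceq\langle UWU^*/\rho\rangle$. Hence

$$\langle UWU^*\rangle\succeq(\min\rho)(S_c-S_\circ).$$

Multiply (5) by $S_c^{-1}/(2p)$ and take the trace. If $x_1,\dots,x_p$ are the eigenvalues of $S_\circ^{-1}S_c$, the result is

$$(\rho_+,\varphi_c)=\tfrac12\langle\rho(\varphi_c-1)\rangle\ge(\min\rho)\,\frac1p\sum_i\Big(1-\frac1{x_i}\Big).$$

Using $a_\circ$ in place of $a_c$ would give residual covariance $DS_\circ$. Thus $S_\circ\preceq S_c\preceq DS_\circ$, and $1\le x_i\le D$. Finally, $\ell(c)-\ell_\circ=\frac1p\sum_i\log x_i$, and $1-1/x\ge\log x/(1+\log x)$ for $x\ge1$. The remaining claims follow. □

If $v$ is the projection of $\varphi_c$ on $\mathcal T_c$, the lemma gives $(\rho_+,v)=(\rho_+,\varphi_c)\ge0$. So $D$ never increases along the natural gradient flow, and it strictly decreases unless the model is already optimal. Moreover, $D$ tends to infinity at the boundary of $\mathcal S_k$, so the flow cannot escape.

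## 4. Maximum Likelihood Estimation in cPLGs

We now turn this flow into an algorithm, which we call Regress and Score (RS). Its ingredients are classical: filtering by the current denominator (Steiglitz & McBride, 1965), eliminating linear parameters (Golub & Pereyra, 1973), and Fisher scoring. Our contribution is its global analysis.

### 4.1. The RS Algorithm

RS takes a spectral density, an order $k$, a number $\kappa$, and a starting point $c^{(0)}\in\mathcal S_k$ with $\|c^{(0)}\|^2\le\kappa$. Given a trajectory $w_1,\dots,w_T$, we supply the periodogram

$$\widehat\Phi(z)=\frac1T\Big(\sum_tw_tz^t\Big)\Big(\sum_tw_tz^t\Big)^*.$$

Then (3) becomes the Whittle form of the sample likelihood, in which the trajectory is padded with zeros.

**The Penalty** RS minimizes $F=\ell+J$, where

$$J(c)=\chi\Big(\log\frac{\|c\|^2}{\kappa}\Big),\qquad \chi(x)=\begin{cases}0&x\le0\\ x^2/2&0\le x\le1\\ x-1/2&x\ge1.\end{cases}$$

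Every $c\in\mathcal S_k$ has $\|c\|^2<4^k$. So the choice $\kappa=4^k$ removes the penalty and permits every starting point. A smaller $\kappa$ serves only to improve the bounds.

**Regression** Given $c=c^{(j)}$, compute $a_c$ and $S_c$. The current model is $\theta_j=(a_c,c,S_c)$.

**Scoring** Put

$$f=\varphi_c-\chi'\Big(\log\frac{\|c\|^2}{\kappa}\Big)\frac{|c|^2}{\|c\|^2},$$

and let $v$ be the orthogonal projection of $f$ on $\mathcal T_c$. Finding $v$ requires solving one $k\times k$ Toeplitz system. The update is

$$c^{(j+1)}=c\,(1+hv),\qquad h=\frac{\min|c|^2}{16k\max|c|^2}.\tag{7}$$

Appendix A.3 shows that this update stays in $\mathcal S_k$ and never increases $F$. This holds for any data whose $(k+1)$-block Toeplitz matrix of autocovariances is nonsingular. Every iterate is then a valid model.

### 4.2. Convergence of the RS Algorithm

In both theorems below, we assume that $w$ has order at most $k$ and that $\kappa>\|c_\circ\|^2$. Define

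$$D_0=D(c^{(0)}),\qquad m=\min|c_\circ|^2,\qquad N=2k\kappa D_0/m.$$

For the default start $c^{(0)}=1$, we have $D_0=\|c_\circ\|^2<\kappa$.

**Theorem 3.** *There is an absolute constant $C_0$ such that RS, run on $\Phi$ from any permitted starting point, satisfies*

$$\mathcal L(\theta_j)-\mathcal L(\theta_\circ)\le p\,N^{C_0}/j\qquad\text{for all }j\ge1.$$

*In particular, unpenalized RS approaches the global maximum of the likelihood from every $c^{(0)}\in\mathcal S_k$.*

Apart from the factor $p$, the bound depends on the system only through the modulus of $c_\circ$ on the circle. For a system without process noise, $c_\circ$ is the reversed characteristic polynomial. Hardt et al. (2018) bound both its modulus and its phase, whereas Theorem 3 needs no bound on the phase. The quantity $N$ can be exponential in $k$, either because $c_\circ$ is badly conditioned or because the penalty has been removed.

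**Theorem 4.** *Run RS on the periodogram of a single stationary trajectory of length $T$, from a fixed permitted starting point.*

*(a) Suppose that $\beta^{-1}I\preceq\Phi\preceq\beta I$, and let $M\ge Nd\beta$ and $\epsilon,\delta\in(0,\frac12)$. There are absolute constants $C_1,C_2$ such that, if*

$$j=\lceil M^{C_1}/\epsilon\rceil\quad\text{and}\quad T\ge M^{C_2}\epsilon^{-2}\log\frac1{\epsilon\delta},$$

*then $\mathcal L(\theta_j)-\mathcal L(\theta_\circ)\le\epsilon$ with probability at least $1-\delta$.*

*(b) Suppose that $(a_\circ,c_\circ)$ is the only pair of order $k$ with $a/c=a_\circ/c_\circ$. Then there is a ball $\mathcal B$ about $c_\circ$ such that, almost surely for all large $T$, the sample likelihood has exactly one stationary point $\widehat\theta_T$ with $c\in\mathcal B$, and $\theta_j\to\widehat\theta_T$ as $j\to\infty$. Moreover, $\widehat\theta_T\to\theta_\circ$ almost surely.*

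The point $\widehat\theta_T$ is the consistent root of the likelihood equations studied in classical asymptotic theory. Part (b) says that RS finds it without a consistent initial estimate. We prove Theorem 3 in Appendix A.4 and Theorem 4 in Appendix A.5.

### 4.3. Comparison with EM and with Periodic Exploration

The parameterization matters. Consider an LDS with transition matrix $A$, observation matrix $H$, and independent state and observation noises with covariances $Q$ and $R$. Population EM is the EM iteration in the limit of one infinitely long stationary trajectory.

**Theorem 5.** *There is a scalar process of order one, generated by a one-dimensional LDS without actions, with the following property. For every $k\ge1$, the limiting likelihood of $k$-dimensional LDSs has a non-strict local maximum that is not global. From an open set of starting points, population EM stays bounded away from the optimal likelihood.*

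On the same process, RS succeeds for every $k$ and from every start. This proves one form of the advantage that Rudary and Singh (2006) anticipated for predictive state.

The policy matters as well. Their estimator cannot use zero-mean white actions, and they use actions with a periodic mean. Such a policy falls outside Definition 1, and it can create false maxima.

**Theorem 6.** *There is a stable three-dimensional LDS with $p=l=1$, and a policy consisting of a mean of period five plus white noise, for which the limiting likelihood of models of order three has a local maximum that is not global.*

That colored inputs can create false optima was shown for output-error models by Söderström (1975), and our example carries this effect over to (2). The proofs are in Appendices A.6 and A.7.

## 5. Conclusion

We have shown that, for stationary data with nonsingular spectrum, the limiting likelihood of a cPLG of sufficient order has no false stationary points. An explicit ascent algorithm reaches its global maximum from every start. The algorithm learns from one trajectory, returns only valid models, and accepts vector-valued observations.

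Several questions remain. Our model for vector observations has $pk$ states, which may exceed the minimum. Our bounds depend on the conditioning of $c_\circ$, and we do not know whether the penalty is needed for a polynomial rate. Finally, our analysis concerns long stationary trajectories. It does not cover the likelihood of many short trajectories, where the initial state matters.

## A. Appendices

### A.1. The cPLG and the LDS

Let $p=1$. Equation (1) reads $a(z)w_t=\eta_t$, where

$$a(z)=\Big(1-\sum_{i=1}^kg_{k+1-i}z^i,\ \ -\sum_{i=1}^k\Gamma_{k-i}'z^i\Big).$$

Let $\alpha_0=1,\alpha_1,\dots,\alpha_k$ be the coefficients of the first entry. The autocovariance of $\eta$ is $\sigma^2$ at lag zero and vanishes beyond lag $k$. At lag $1\le j\le k$ it is $\sum_{i=0}^{k-j}\alpha_iC_{k+1-j-i}$. For fixed $g$, this is an invertible triangular map of $(C,\sigma^2)$.

When the spectrum of $\eta$ is strictly positive, the Fejér–Riesz theorem writes it uniquely as $S|c|^2$ with $c\in\mathcal S_k$. The derivative of this expression is $S|c|^2(\delta S/S+2\operatorname{Re}(\delta c/c))$, which vanishes only if $\delta S=0$ and $\delta c=0$. So the change of coordinates is a diffeomorphism, and it preserves stationary points.

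Conversely, under (2) the noise $\eta_{t+k+1}$ involves only $\varepsilon_{t+1},\dots,\varepsilon_{t+k+1}$. It is independent of the history, and its covariance with $Z_t$ is constant when future actions are fixed. Thus (2) defines a valid cPLG.

Now let $w$ be the stationary output of a stable linear-Gaussian system with at most $k$ states, whose state and output noises may be correlated. Suppose $\Phi\succ0$. The canonical factorization theorem (Kailath et al., 2000, Chapter 8) gives a representation

$$x_{t+1}=\mathsf Ax_t+\mathsf Ke_t,\qquad w_t=\mathsf Hx_t+e_t$$

of the same dimension, with $\operatorname{Cov}e_t\succ0$ and with both $\mathsf A$ and $\mathsf F=\mathsf A-\mathsf K\mathsf H$ stable. Put

$$c_\circ=\det(I-z\mathsf F),\qquad A_\circ=c_\circ\big(I-z\mathsf H(I-z\mathsf F)^{-1}\mathsf K\big).$$

Both are polynomials of degree at most $k$, and $\det A_\circ=c_\circ^{d-1}\det(I-z\mathsf A)$. Hence Definition 1 holds.

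For the three policies in Section 2, the state is respectively the LDS state, the Kalman estimate, and the joint state of the LDS and the policy. In the first case, $\Phi\succ0$ whenever the action and observation noise covariances are positive definite.

### A.2. Proof of Theorem 1

Stationarity in $a$ gives the normal equations, so $a=a_c$. Stationarity in $S$ then gives $S=S_c$. Stationarity in $c$ gives $(\varphi_c,v)=0$ for every $v\in\mathcal T_c$.

By Lemma 2 we may take $v=\rho_+$, and (4) yields $\ell(c)=\ell_\circ$. Since $S_c\succeq S_\circ$, this forces $S_c=S_\circ$. Equation (6) and $\Phi\succ0$ then give $\Delta=0$. □

### A.3. One Step of RS

In this subsection the spectral density supplied to RS is arbitrary, subject to the nonsingularity condition of Section 4.1. Write $c^+=c(1+\xi)$, where $\xi=hv$, and let $s=\max|\xi|$.

The polynomial $cv$ has $k$ coefficients, so $\max|cv|^2\le k\|cv\|^2$. This gives $\max|v|^2\le\|v\|^2/(16h)$. Also $\langle|f|\rangle\le2$, so $\|v\|^2=(f,v)\le2\max|v|$. Together these imply

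$$s^2\le h\|v\|^2/16,\qquad s\le1/8.\tag{8}$$

By the maximum principle, $1+\xi$ has no zero in the closed disk. Thus $c^+\in\mathcal S_k$.

Apply $1/(1+x)=1-x+x^2/(1+x)$ with $x=2\operatorname{Re}\xi+|\xi|^2$. It gives $|1+\xi|^{-2}\le1-2\operatorname{Re}\xi+8s^2$. Hence, for any nonnegative function $\pi$ with average one,

$$\log\big\langle\pi|1+\xi|^{-2}\big\rangle\le-2(\pi,\xi)+8s^2.\tag{9}$$

The numerator $a_c$ remains available at $c^+$, so $S_{c^+}\preceq\langle E\Phi E^*|1+\xi|^{-2}\rangle$. The arithmetic-geometric mean inequality for eigenvalues, followed by (9), gives

$$\ell(c^+)-\ell(c)\le\log\big\langle\varphi_c|1+\xi|^{-2}\big\rangle\le-2(\varphi_c,\xi)+8s^2.$$

The change in $\log\|c\|^2$ is at most $2(|c|^2,\xi)/\|c\|^2+s^2$, and its absolute value is at most $8s/3$. Since $\chi'$ takes values in $[0,1]$ and is 1-Lipschitz,

$$J(c^+)-J(c)\le2\chi'\,(|c|^2,\xi)/\|c\|^2+5s^2.$$

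Adding these bounds and using (8), we obtain

$$F(c^+)\le F(c)-2h\|v\|^2+13s^2\le F(c)-h\|v\|^2.\tag{10}$$

Finally, apply (9) with $\pi=\rho/D$. Since $\rho_+\in\mathcal T_c$, we have $(\rho,v)=(\rho_+,v)=(\rho_+,f)$. By (8) and (10), the error term $8s^2$ is at most half the decrease in $F$. Therefore

$$\log D(c^+)+\tfrac12F(c^+)\le\log D(c)+\tfrac12F(c)-\frac{2h}{D(c)}(\rho_+,f).\tag{11}$$

### A.4. Proof of Theorem 3

We prove a version that tolerates errors, for use in Appendix A.5. Unmarked quantities are computed from $\Phi$. Let $G=F-\ell_\circ\ge0$, and let

$$\mathcal K=\{c\in\mathcal S_k:\ D(c)\le4D_0^2,\ \|c\|^2\le6\kappa D_0\}.$$

**Bounds on $\mathcal K$** For $c\in\mathcal K$, put $b=\max|c|$ and $x=\min|c|$, so that $x\le1\le b$. We have $b^2\le6(k+1)\kappa D_0$. Bernstein's inequality bounds the derivative of $c$ on the circle by $kb$. So $|c|\le2x$ on an arc of length $2x/(kb)$, and

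$$\frac1{4\pi kbx}\le\|1/c\|^2\le\frac{4D_0^2}m.$$

Thus $\mathcal K$ is compact, and $\max|c|$, $1/\min|c|$, $1/h$ and $1/\min\rho$ are all at most $N^{O(1)}$ on it.

The penalty contributes

$$\tfrac12\chi'(t)\Big(D-\frac{\|c_\circ\|^2}{\|c\|^2}\Big),\qquad t=\log\frac{\|c\|^2}\kappa,$$

to $(\rho_+,f)$. For $t\le0$, both this contribution and $J$ vanish. For $t>0$, it is at least

$$\tfrac12\chi'(t)(1-e^{-t})\ge\frac{J(c)}{2(1+t)},$$

because $\chi(t)\le t\chi'(t)$. On $\mathcal K$ we have $t\le\log(6D_0)$. Combining this with (4), there is a number $\Lambda=N^{O(1)}$ such that

$$\frac{2h}{D(c)}(\rho_+,f)\ge\frac{G(c)}\Lambda\qquad\text{on }\mathcal K.\tag{12}$$

**The Iterates** Suppose that RS is run on $\widehat\Phi$, and mark the resulting quantities with hats. Assume that on $\mathcal K$,

$$|\widehat\ell-\ell|\le\nu,\qquad|(\rho_+,\widehat f)-(\rho_+,f)|\le\nu,\qquad\text{where }(j+2)\nu\le\tfrac12.\tag{13}$$

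We claim that $c^{(0)},\dots,c^{(j)}\in\mathcal K$ and

$$G(c^{(j)})\le\frac{\Lambda(2\log D_0+1)}j+2\nu.\tag{14}$$

Clearly $c^{(0)}\in\mathcal K$. Suppose that $c^{(0)},\dots,c^{(i)}\in\mathcal K$ for some $i\le j$. By (10), Lemma 2 and $J(c^{(0)})=0$,

$$\ell_\circ-\nu+J(c^{(i)})\le\widehat F(c^{(i)})\le\widehat F(c^{(0)})\le\ell_\circ+\log D_0+\nu.$$

So both $J(c^{(i)})$ and the total decrease in $\widehat F$ are at most $\log D_0+2\nu$. Since $\chi(t)\ge t-\frac12$, we get $\|c^{(i)}\|^2\le3\kappa D_0$. Summing (11), and using (12), (13) and $2h/D\le1$, gives

$$\log D(c^{(i)})+\frac1\Lambda\sum_{r<i}G(c^{(r)})\le\tfrac32\log D_0+(i+1)\nu\le2\log D_0+\tfrac12.\tag{15}$$

In particular, $D(c^{(i)})\le2D_0^2$. By (8), one step multiplies $D$ and $\|c\|^2$ by less than two. Hence $c^{(i+1)}\in\mathcal K$, which completes the induction.

Because $\widehat F$ does not increase, $G(c^{(j)})\le G(c^{(r)})+2\nu$ for every $r<j$. Averaging over $r$ and using (15) with $i=j$ proves (14).

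For Theorem 3, take $\widehat\Phi=\Phi$ and $\nu=0$, and note that $\mathcal L(\theta_j)-\mathcal L(\theta_\circ)\le\frac p2G(c^{(j)})$. □

### A.5. Proof of Theorem 4

Let $\Phi_i$ and $\widehat\Phi_i$ be the Fourier coefficients of $\Phi$ and $\widehat\Phi$. Each entry of $T\widehat\Phi_i$ is a quadratic form in a Gaussian vector with covariance at most $\beta I$. The matrix of this form has operator norm at most one and squared Frobenius norm at most $T$. By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), an entry of $\widehat\Phi_i$ deviates from its mean by more than $\beta t$ with probability at most $2e^{-\gamma Tt^2}$. Here $0<t\le1$, and $\gamma>0$ is absolute.

The bias of $\widehat\Phi_i$ has norm at most $\beta|i|/T$, and $\widehat\Phi_i=0$ for $|i|\ge T$. A union bound shows that, with probability at least $1-\delta$,

$$\|\widehat\Phi_i-\Phi_i\|\le(1+|i|)\nu_0\ \text{ for all }i,\qquad\nu_0=O\Big(d\beta\sqrt{\log(dT/\delta)/T}\Big).$$

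Let $q$ be a smooth scalar function on the circle, and let $\ddot q$ be its second derivative in the angle. On this event, Cauchy–Schwarz and Parseval's identity give

$$\|\langle q(\widehat\Phi-\Phi)\rangle\|\le\nu_0\sum_i(1+|i|)|q_i|\le O(\nu_0)\big(\max|q|+\max|\ddot q|\big).\tag{16}$$

**Part (a)** Apply (16) to $q=z^i/|c|^2$ and $q=z^i|c_\circ|^2/|c|^4$, for $|i|\le k$ and $c\in\mathcal K$. By Bernstein's inequality and the bounds on $\mathcal K$, the error is at most $M^{O(1)}\nu_0$.

The first family of moments forms the Gram matrix of the regression, including its response. The population Gram matrix has eigenvalues between $1/(\beta\max|c|^2)$ and $\beta/\min|c|^2$. Hence, once $\nu_0$ is below a fixed negative power of $M$, the sample Gram matrix is nonsingular, and the errors in $a_c$, $S_c$, $S_c^{-1}$ and $\ell$ are at most $M^{O(1)}\nu_0$. The second family gives the same bound for $(\rho_+,\varphi_c)=\frac12(\langle\rho\varphi_c\rangle-D)$.

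So the two error bounds in (13) hold with $\nu=M^{O(1)}\nu_0$. Provided that $(j+2)\nu\le\frac12$, inequality (14) and the bounds on the errors in $a_c$ and $S_c$ give

$$\mathcal L(\theta_j)-\mathcal L(\theta_\circ)\le M^{O(1)}(1/j+\nu_0).$$

Choose $C_1$ so that the first term is at most $\epsilon/2$. Then choose $C_2$ so that the second term is at most $\epsilon/2$ and the conditions on $\nu_0$ and $\nu$ hold.

**Part (b)** The equation $ac_\circ=a_\circ c$ is affine in the free coefficients of $(a,c)$. It has only one solution in an open set, so $\|ac_\circ-a_\circ c\|$ is at least a positive multiple of $\|c-c_\circ\|$. By (6), $\ell(c)-\ell_\circ$ is at least a positive multiple of $\|c-c_\circ\|^2$ on $\mathcal K$, which contains $c_\circ$ in its interior. Hence the Hessian of $\ell$ at $c_\circ$ is positive definite. By Theorem 3, the population iterates converge to $c_\circ$.

Take $\delta=T^{-2}$ above. The Borel–Cantelli lemma and (16) show that, almost surely, $\widehat\ell$ and its first two derivatives converge uniformly on compact subsets of $\mathcal S_k$. The same holds for the regression coefficients and the update map (7).

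Choose a closed ball $\mathcal B\subset\mathcal K$ about $c_\circ$ on which $J=0$ and the Hessian of $\ell$ is positive definite. For large $T$, $\widehat\ell$ is strictly convex on $\mathcal B$. It has exactly one stationary point $\widehat c_T$ there, and $\widehat c_T\to c_\circ$. The regression at $\widehat c_T$ defines $\widehat\theta_T$.

The population update is continuous and fixes $c_\circ$. So for large $T$, the sample update maps a fixed smaller ball $\mathcal B'$ into $\mathcal B$. Choose $\tau>0$ with $\{c\in\mathcal B:\ell\le\ell_\circ+2\tau\}\subset\mathcal B'$. By (10), the set $\{c\in\mathcal B:\widehat\ell\le\ell_\circ+\tau\}$ is invariant for large $T$.

Some fixed population iterate lies in the interior of $\mathcal B$ and has $\ell<\ell_\circ+\tau/2$. For large $T$, the corresponding sample iterate therefore lies in the invariant set. On that set $h$ is bounded below, so (10) forces $\|v\|\to0$. Every limit point of the iterates is thus stationary, and equals $\widehat c_T$. □

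### A.6. Proof of Theorem 5

Let the true LDS have $A=\frac12$, $Q=\frac34$ and $H=R=1$. Its output has variance $2$ and autocovariance $2^{-i}$ at lag $i\ge1$. Consider $k$-dimensional parameters $\vartheta=(A,H,Q,R)$ near

$$\vartheta^\dagger=(-\tfrac12I,\ 0,\ I,\ 2).$$

Let $P$ be the stationary state covariance, and let $r=R+HPH'$. The model spectrum is $\Psi=r(1+\xi)$, where

$$\xi=\frac1r\sum_{i\ge1}HA^iPH'(z^i+z^{-i}).$$

This function has average zero and is uniformly $O(\|H\|^2)$. The limiting negative log-likelihood therefore satisfies

$$2\mathcal L=\Big\langle\log\Psi+\frac\Phi\Psi\Big\rangle=\log r+\frac2r-\frac2{r^2}H\Big(\sum_{i\ge1}2^{-i}A^iP\Big)H'+O(\|H\|^4).$$

At $\vartheta^\dagger$, the matrix in parentheses is $-\frac4{15}I$. Also $\log r+2/r\ge1+\log2$. Hence $\vartheta^\dagger$ is a local minimum of $\mathcal L$, with $2\mathcal L=1+\log2$. The true model, padded with unobserved states, attains $1+\langle\log\Phi\rangle$. This is strictly smaller by Jensen's inequality.

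It remains to show that EM is captured. We use the Łojasiewicz argument of Absil et al. (2005). The EM update $\vartheta^+$ minimizes $\mathcal Q(\cdot\,;\vartheta)$, the expected complete-data negative log-likelihood per timestep. The usual EM inequality is

$$\mathcal L(\tilde\vartheta)-\mathcal L(\vartheta)\le\mathcal Q(\tilde\vartheta;\vartheta)-\mathcal Q(\vartheta;\vartheta).$$

It implies that $\mathcal L$ and $\mathcal Q(\cdot\,;\vartheta)$ have equal gradients at $\vartheta$.

The update consists of two regressions, whose moments are continuous in $\vartheta$. At $\vartheta^\dagger$ the latent states are independent of the observations. So the regressions return $\vartheta^\dagger$, and $\mathcal Q(\cdot\,;\vartheta^\dagger)$ has a positive definite Hessian there. Near $\vartheta^\dagger$, the update is therefore continuous, and for some $\gamma>0$,

$$\mathcal L(\vartheta)-\mathcal L(\vartheta^+)\ge\gamma\|\vartheta^+-\vartheta\|^2,\qquad\|\vartheta^+-\vartheta\|\ge\gamma\|\nabla\mathcal L(\vartheta)\|.$$

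The function $\psi=\mathcal L-\mathcal L(\vartheta^\dagger)$ is analytic and nonnegative near $\vartheta^\dagger$. The Łojasiewicz inequality gives $\psi^{1-\alpha}=O(\|\nabla\mathcal L\|)$ there, for some $\alpha\in(0,1)$. Concavity of $t^\alpha$ now yields, for some $\gamma'>0$,

$$\psi(\vartheta)^\alpha-\psi(\vartheta^+)^\alpha\ge\gamma'\|\vartheta^+-\vartheta\|.$$

If $\psi(\vartheta)=0$, this holds because $\vartheta^+=\vartheta$. Up to its first exit from a small ball about $\vartheta^\dagger$, the path of EM from $\vartheta_0$ has length at most $\psi(\vartheta_0)^\alpha/\gamma'$. If $\vartheta_0$ is close enough to $\vartheta^\dagger$, it never exits, and $\mathcal L\ge\mathcal L(\vartheta^\dagger)$ at every iterate. □

### A.7. Proof of Theorem 6

Let $y_t=b_\circ(z)u_t+e_t$, where $e_t$ is standard white noise and

$$b_\circ(z)=\tfrac{181}{36}z-\tfrac{17}6z^2+z^3.$$

This is a stable LDS whose state holds the last three actions. Let $u_t$ have mean one at every fifth timestep and mean zero otherwise, with independent Gaussian noise of variance $\lambda>0$.

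Write $a=(\alpha,-b)$. After optimizing $S$, maximizing the likelihood amounts to minimizing the limiting mean squared residual. This equals $1+\Xi_0+\lambda\Xi_1$, where

$$\Xi_0=\Big\|\frac\alpha c-1\Big\|^2+\frac1{25}\sum_{\zeta^5=1}\Big|\frac{\alpha b_\circ-b}c(\zeta)\Big|^2,\qquad\Xi_1=\Big\|\frac{\alpha b_\circ-b}c\Big\|^2.$$

We have $\Xi_0=0$ exactly when $\alpha=c$ and $b-cb_\circ=sz(1-z^5)$ for some real $s$. Comparing the coefficients of $z^4$, $z^5$ and $z^6$ shows that these parameters lie on a line, along which

$$c=1+s\big(3z+\tfrac{17}6z^2+z^3\big),\qquad\Xi_1=s^2\|(1-z^5)/c\|^2.$$

The unique global minimum is the point $s=0$.

By the Jury criterion, a cubic lies in $\mathcal S_3$ if $c(\pm1)>0$, $|c_3|<1$ and $|c_2-c_1c_3|<1-c_3^2$. For $\frac34<s<\frac67$ these conditions hold, because

$$c(-1)=1-\tfrac76s,\qquad1-c_3^2-|c_2-c_1c_3|=\big(1-\tfrac32s\big)\big(1-\tfrac43s\big).$$

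At $s=\frac34$, $c$ has the factor $1+\frac32z+z^2$. At $s=\frac67$, it has the factor $1+z$. The zeros of these factors lie on the circle and are not fifth roots of unity. So $\Xi_1\to\infty$ at both ends of the interval.

Choose a closed subinterval containing $\frac45$ in its interior, such that $\Xi_1$ is larger at both endpoints than its value $\Xi_1^\dagger$ at $\frac45$. Let $\mathcal Z$ be a thin closed cylinder in the parameter space with this segment as its axis.

For small $\lambda$, we have $\Xi_0+\lambda\Xi_1>\lambda\Xi_1^\dagger$ on the boundary of $\mathcal Z$. Otherwise, letting $\lambda\to0$ along a subsequence would give a boundary point with $\Xi_0=0$ and $\Xi_1\le\Xi_1^\dagger$. That point would be an endpoint of the axis, which contradicts our choice.

The minimum over $\mathcal Z$ is therefore attained in its interior, and it is a local maximum of the likelihood. It is not global, because $\mathcal Z$ does not contain the point $s=0$. □
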